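# Trees, tolerances, and the k worst errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we study how to fit an ultrametric or a tree metric to pairwise dissimilarities when the loss is the sum of the $k$ largest errors. Constant-factor approximations were known at the two extremes, the maximum error and the total error. We give a polynomial-time approximation for every $k$, with a ratio that is an absolute constant. The main step is a rounding theorem, which reduces the $\ell_p$ norm of the $k$ largest errors to ordinary $\ell_p$ fitting at a constant loss. We also give a linkage method that fits ultrametrics under any symmetric norm within a factor $O(\log n)$.

## 1 Introduction

A hierarchical clustering assigns to each pair of objects the height at which they merge, and these heights form an ultrametric. A classical way to judge the clustering is to compare the heights with the measured dissimilarities [6]. The verdict depends on how the errors are aggregated. The maximum error protects every pair, but one corrupted measurement can determine it. The total error tolerates corruption, but it may sacrifice a small cluster for a slight gain on the many remaining pairs.

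The standard compromise is the *top-$k$ norm*, the sum of the $k$ largest errors. Up to normalization, it is the conditional value at risk of the error distribution. We ask whether trees can be fitted within a constant factor along this whole scale, and show that they can.

We proceed in three steps. First, we show that a tolerance can be *rounded away*. If the data are within $\delta$ of an ultrametric apart from some excess error, we move each entry by $O(\delta)$ so that only a constant multiple of the excess remains. Second, we analyze a linkage method whose error is controlled by paths with at most seven edges. Third, we derive approximation algorithms. We fit ultrametrics and tree metrics within $O(p)$ under the $\ell_p$ norm of the $k$ largest errors, for all $k$. The case $p=1$ is the top-$k$ norm.

**Related work.** For the maximum error, Farach, Kannan and Warnow [12] find an optimal ultrametric, and Agarwala et al. [1] give a 3-approximation for tree metrics. For the total error, Cohen-Addad et al. [9] gave the first constant factor, and An et al. [3] improved it to $25.79$ for ultrametrics. That case is APX-hard [9], so a constant is the best guarantee that can hold for all $k$. The authors of [9] point out how much less is known between the two extremes. The published bound for $\ell_p$ with $1<p<\infty$ is the $O((\log n\log\log n)^{1/p})$ of Ailon and Charikar [2]. For the top-$k$ norm, the two extreme solutions give $O(\min\{k,n^2/k\})$, and we know of no work that treats it directly.

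Constant factors are also known for the number of altered entries [8, 10]. Sidiropoulos, Wang and Wang [18] combine a tolerance with the deletion of outlying points, and enlarge the tolerance by $O(\log n)$. The same logarithm appears in Gromov's tree approximation lemma [13], which bounds the maximum error by local defects. Yim and Gilbert [19] give a bound of this kind for the total error.

**The flat setting.** Top-$k$ and general symmetric norms are well studied in center-based clustering [5, 7]. We borrow the usual reduction of a top-$k$ norm to a loss with a tolerance [17]. For a single partition, such a loss can be handled by the labeling algorithm of Kleinberg and Tardos [15], which Krauthgamer and Roughgarden [16] also use to partition metrics.

A hierarchy adds a difficulty. Separating two points at one height separates them at all lower heights, and a labeling must be charged for this. But if every height is charged in full, a single error of the optimal tree is paid for many times. We resolve this by capping the charges, and by a neighborhood agreement test of the kind used in [10, 11]. In the linkage method, our division of a cluster into a core and a small remainder has precedents in [3, 9].

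**Miscellany.** Proofs are in the appendices. We write $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. All constants hidden in $O(\cdot)$ are absolute, and we have not optimized them. We treat $p$th powers as computed exactly, as they can be for integer $p$.

## 2 The fitting problem

Let $V$ be a set of $n\ge3$ points and let $m=\binom n2$. A *dissimilarity* is a real function on unordered pairs of distinct points, viewed as a vector in $\mathbb R^m$. It is an *ultrametric* if
$$U(x,z)\le\max\{U(x,y),U(y,z)\}\qquad\text{for all distinct }x,y,z.$$
It is a *tree metric* if it records path lengths in a tree with nonnegative edge lengths whose nodes include $V$.

The input is a positive rational dissimilarity $D$. In intermediate steps we allow arbitrary signs. This is harmless: ultrametric fitting commutes with adding a constant, and truncating an ultrametric to $[\min D,\max D]$ increases no error.

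For $v\in\mathbb R^m$, let $v^*_1\ge\dots\ge v^*_m$ be the sorted absolute values of its entries, and let $v^*_i=0$ for $i>m$.

**Definition 1 (Top-$k$ norms).** For $k\in[m]$ and $1\le p<\infty$, let $\|v\|_{k,p}=\big(\sum_{i\le k}(v^*_i)^p\big)^{1/p}$.

An algorithm is an *$\alpha$-approximation* for a norm if the norm of its error is at most $\alpha$ times the least possible.

Two inequalities connect these norms with a tolerance $\delta\ge0$:
$$\|v\|_{k,p}\le k^{1/p}\delta+\|(|v|-\delta)_+\|_p, \tag{1}$$
$$\|(|v|-\delta)_+\|_p\le\|v\|_{k,p}\qquad\text{if }\delta\ge k^{-1/p}\|v\|_{k,p}. \tag{2}$$
The first is the triangle inequality. The second holds because its hypothesis forces $v^*_k\le\delta$.

One might hope that a single tree serves every $k$. This fails by a polynomial factor.

**Claim 1.** There are inputs on which every ultrametric has approximation ratio $\Omega(\sqrt n)$ for the maximum error or for the total error.

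## 3 Rounding away a tolerance

Fix $\delta>0$ and $p\ge1$, and let $d=\lfloor D/2\delta\rfloor$. A *level* is a multiple of $10$. We will round each entry of $d$ to a nearby level. Entries cannot be rounded one at a time, since noise within the tolerance would then produce an arbitrary graph at each level. We coordinate the choices by labeling the points.

**Weights.** Let $B_s(x)=\{x\}\cup\{y:d(x,y)\le s\}$. Fix a level $t$, and put
$$M(x)=|B_{t+5}(x)|,\qquad w(x,y)=(t-d(x,y))_+^p .$$
Informally, $w(x,y)$ is the price of separating $x$ from $y$ at level $t$, and $M(x)$ is the price of misplacing $x$ at this level alone. Weight far in excess of $M(x)$ is unnecessary, so we define the *cap*
$$\tau(x)=\sup\Big\{\tau:\ \sum_{y\ne x}\min\{w(x,y),\tau\}\le2^{p+2}M(x)\Big\}\in[1,\infty].$$
Points $x$ and $y$ *agree* if
$$|B_{t+5}(x)\setminus B_{t+7}(y)|\le M(x)/2\quad\text{and}\quad|B_{t+5}(y)\setminus B_{t+7}(x)|\le M(y)/2 .$$
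Set $\omega(x,y)=\min\{w(x,y),\tau(x),\tau(y)\}$ if they agree, and $\omega(x,y)=\min\{w(x,y),1\}$ otherwise. Then
$$\omega(x,y)\ge1\ \text{ if }d(x,y)\le t-1,\qquad\sum_{y\neq x}\omega(x,y)\le2^{p+2}M(x). \tag{3}$$

**Labels.** A *label* is a pair $(q,j)\in V\times[n]$, thought of as the center and size of a cluster. Giving this label to $x$ costs
$$c\big(x,(q,j)\big)=\big(|B_{t-1}(x)|-j\big)_++j\cdot\mathbf 1[x\notin B_{t+1}(q)]+|B_{t+1}(q)\setminus B_{t+3}(x)| .$$

**Definition 2 (Labeling cost).** The cost of a labeling $f$ at level $t$ is
$$\operatorname{cost}_t(f)=\sum_xc(x,f(x))+\sum_{\{x,y\}:\,f(x)\ne f(y)}\omega(x,y).$$

This is a uniform labeling problem. For arbitrary nonnegative assignment costs and pair weights, a labeling of at most twice the minimum cost can be found in polynomial time [15]. Let $f_t$ be such a labeling. A label $(q,j)$ is *kept* if at least half of the points to which $f_t$ assigns it lie in $B_{t+1}(q)$.

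> **Algorithm 1: Rounding by labels**
>
> 1. For each pair $xy$, find the level $t$ with $t-4\le d(x,y)\le t+5$.
> 2. Set $d'(x,y)=t$ if $f_t$ gives $x$ and $y$ the same kept label. Otherwise set $d'(x,y)=t+10$.
> 3. Return $D'=2\delta d'$.

At most $m$ labelings are needed. The following theorem is proved in Appendix A.

**Theorem 1.** Algorithm 1 runs in polynomial time, and $\|D'-D\|_\infty\le30\delta$. For every ultrametric $U^*$ there is an ultrametric $U'$ with
$$\|D'-U'\|_p\le C\,\big\|(|D-U^*|-\delta)_+\big\|_p,$$
where $C$ is an absolute constant.

## 4 Linkage by short paths

Let $H$ be a dissimilarity. Let $L(x,y)$ be the minimum, over paths from $x$ to $y$ with at most seven edges, of the largest value of $H$ on the path. We call $\Delta=H-L\ge0$ the *defect* of $H$. The following method merges two clusters when they are well connected and short paths reveal few further connections.

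> **Algorithm 2: Linkage by short paths**
>
> 1. Start from singletons, and let $t$ increase through the values of $H$.
> 2. At each $t$, repeatedly merge two clusters $S,S'$ such that at least half of the pairs in $S\times S'$ have $H\le t$, and at most a $1/40$ fraction have $L\le t<H$.
> 3. Return the ultrametric $U$ of merge heights.

All clusters have merged by $t=\max H$.

A norm $N$ on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of coordinates. Such a norm is monotone in the absolute values of the entries. Our guarantee uses a finite-dimensional version of the Boyd index [4].

**Definition 3 (Halving index).** The index $\gamma(N)$ is the least integer $g\ge1$ such that
$$N\big(v^*_{2^g},v^*_{2\cdot2^g},\dots,v^*_{m\cdot2^g}\big)\le N(v)/2\qquad\text{for all }v.$$

Every symmetric norm has $\gamma(N)\le1+\log_2m$, and $\gamma(\ell_p)\le\lceil p\rceil$. The next theorem is proved in Appendix B.

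**Theorem 2.** The output of Algorithm 2 satisfies $N(U-H)=O(\gamma(N))\,N(\Delta)$ for every symmetric norm $N$.

## 5 Approximation algorithms

A convex relaxation supplies a dissimilarity $H$ that is close to $D$ and has small defect. Theorem 2 then gives the following.

**Theorem 3.** For every symmetric norm $N$, given by an evaluation oracle, ultrametric fitting has a polynomial-time $O(\gamma(N))$-approximation. In particular, the ratio is always $O(\log n)$.

This does not suffice for top-$k$ norms, since the all-ones vector shows that their index exceeds $\log_2(m/k)$. Theorem 1 removes the dependence on $k$.

**Theorem 4.** Suppose that ultrametric fitting under $\ell_p$ has a polynomial-time $\alpha$-approximation. Then for every $k$, both ultrametric fitting and tree metric fitting under $\|\cdot\|_{k,p}$ have polynomial-time $O(\alpha)$-approximations.

Both proofs are in Appendix C. Combining the two theorems gives our main result.

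**Corollary 1.** For all $k$ and $p$, ultrametrics and tree metrics can be fitted in polynomial time within a factor $O(p)$ under $\|\cdot\|_{k,p}$. In particular, the sum of the $k$ largest errors can be minimized within an absolute constant factor.

For $p=1$, the algorithm of [9] or [3] may be used in place of Theorem 3.

## 6 Discussion

We have shown that tree fitting has a constant-factor approximation for every top-$k$ norm. The ultrametric algorithm chooses among $O(\log n)$ candidates that do not depend on $k$. So although no single tree serves all $k$, a short list does.

Two questions remain. First, we do not obtain a constant factor for every symmetric norm. A weighted sum of top-$k$ norms involves many tolerances at once, and rounding at a coarse tolerance destroys the structure seen at a finer one. Second, our constants are large and our labelings require linear programs. A combinatorial replacement would make the method more practical.

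## Appendix A: The rounding theorem

The running time is clear. Since $|d'-d|\le14$, we have $\|D'-D\|_\infty\le30\delta$.

It remains to construct $U'$. We show that the labelings are cheap, that each level of $d'$ is nearly a partition, and that these partitions can be made nested. In the analysis, $f_t$ is defined at every level, whether or not the algorithm uses it.

### A.1 Notation

We write $A\lesssim B$ if $A\le C_0^{\,p}B$ for an absolute constant $C_0$. Let $u=\lfloor U^*/2\delta\rfloor$, which is an ultrametric, and set $d(x,x)=u(x,x)=-\infty$. On distinct pairs let $e=|d-u|$.

Call a pair *bad* if $e\ge2$, and let $E=\sum_{\text{bad}}e^p$. A bad pair has $|D-U^*|-\delta>\delta(2e-3)\ge\delta e/2$. Hence
$$\delta E^{1/p}\le2\,\|(|D-U^*|-\delta)_+\|_p .$$
It therefore suffices to find an ultrametric $u'$ with
$$\sum|d'-u'|^p\lesssim E, \tag{4}$$
and to take $U'=2\delta u'$.

A pair is *active* at level $t$ if it is bad and $|t-u|\le5e$. Let $b_t(x)$ be the number of active pairs containing $x$. A bad pair is active at no more than $e+1\le2e$ levels, so
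$$\sum_t\sum_xb_t(x)\le4E. \tag{5}$$

We use the following test repeatedly. Suppose that $|s-t|\le8$, that one of $d(x,y),u(x,y)$ is at most $s$, and that the other is at least $s+2$. Then $xy$ is active at $t$, because $|t-u|\le8+e\le5e$.

We drop the subscript $t$ when the level is fixed.

### A.2 The labelings

**Claim 2.** $\sum_t\operatorname{cost}_t(f_t)\lesssim E$.

*Proof.* It suffices to exhibit labelings of this total cost. At level $t$, consider each class $K$ of the equivalence relation $u\le t$. Choose $q\in K$ minimizing $b(q)$, and give every point of $K$ the label $(q,|K|)$.

We bound the three assignment terms for $x\in K$.

- If $z\in B_{t-1}(x)\setminus K$, then $xz$ is active. So the first term is at most $b(x)$.
- If $x\notin B_{t+1}(q)$, then $xq$ is active. So the second terms sum to at most $|K|b(q)\le\sum_{x\in K}b(x)$.
- Let $z\in B_{t+1}(q)\setminus B_{t+3}(x)$. If $u(q,z)\ge t+3$, then $qz$ is active. Otherwise $u(x,z)\le t+2$ and $xz$ is active. So the third term is at most $b(q)+b(x)\le2b(x)$.

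A separated pair of positive weight has $d\le t-1$ and $u\ge t+1$, so it is active. We distinguish three kinds of such pairs.

*Pairs that do not agree.* Each has weight $1$, so they contribute at most $\sum_xb(x)$.

*Agreeing pairs with $u\le t+8$.* Each has weight at most $(t-d)^p\le e^p$. A given pair has $t+1\le u\le t+8$ for at most one level. These pairs contribute at most $E$ over all levels.

*Agreeing pairs with $u\ge t+9$.* For each $z\in B_{t+5}(x)\cap B_{t+7}(y)$, one of $xz,yz$ has $u\ge t+9$ and $d\le t+7$, and is active. Agreement in both directions therefore gives
$$b(x)+b(y)\ge\max\{M(x),M(y)\}/2 .$$
So some endpoint $v$ has $b(v)\ge M(v)/4$. By (3), all pairs at such points together weigh at most $2^{p+4}\sum_vb(v)$.

Summing over levels and using (5) proves the claim. ∎

Let $g$ be a labeling that uses only labels of $f_t$. Define an equivalence relation $P_t[g]$ as follows. Points $x,y$ are related if $g(x)=g(y)$ and

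- $u(x,y)\le t+4$, when their common label is kept;
- $u(x,y)\le t-2$, when it is not.

Whether a label is kept is always determined by $f_t$. We regard $P_t[g]$ as a set of pairs, and we let $\Gamma_t$ be the set of pairs with $d'\le t$.

**Claim 3.** $\sum_t|\Gamma_t\,\triangle\,P_t[f_t]|\lesssim E$.

*Proof.* Fix $t$ and write $c(x)=c(x,f_t(x))$. A pair is in $\Gamma_t$ exactly when $d\le t-5$, or when $d\le t+5$ and its endpoints share a kept label. A pair in the symmetric difference thus falls into one of four cases.

*It has $d\le t-5$ and is not in $P_t[f_t]$.* Either its labels differ, and it contributes at least $1$ to the cost by (3), or $u\ge t-1$, and it is active.

*It shares a kept label $(q,j)$ and has $u\ge t+5$.* Let $S$ be the set of points with this label. For each $z\in S\cap B_{t+1}(q)$, some endpoint $v$ has $u(v,z)\ge t+5$. Then either $vz$ is active, or $z\notin B_{t+3}(v)$ and $z$ is counted in $c(v)$. There are at least $|S|/2$ such $z$, so some endpoint has $c(v)+b(v)\ge|S|/4$. Hence $S$ contains at most $4\sum_{v\in S}(c(v)+b(v))$ such pairs.

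*It shares a kept label and has $u\le t+4$ and $d\ge t+6$.* Then it is active.

*It shares a label $(q,j)$ that is not kept, and has $u\le t-2$.* A point $x$ is in at most $|B_{t-1}(x)|+b(x)$ such pairs. More than half of the set $S$ of points with this label lies outside $B_{t+1}(q)$, so
$$\sum_{x\in S}|B_{t-1}(x)|\le j|S|+\sum_{x\in S}\big(|B_{t-1}(x)|-j\big)_+\le2\sum_{x\in S}c(x).$$

The total at level $t$ is $O\big(\operatorname{cost}_t(f_t)+\sum_xb(x)\big)$. Now apply Claim 2 and (5). ∎

### A.3 Ideal weights

We next define analogues of $M$, $w$ and $\tau$ in terms of $u$. At level $t$, let
$$r(x)=|\{y:u(x,y)\le t+4\}|,$$
where $y=x$ is counted. For $x\ne y$, let $W(x,y)=(t-u(x,y))^p$ if $u(x,y)\le t-2$, and $W(x,y)=0$ otherwise. Put
$$F_x(\sigma)=\sum_{y\ne x}\min\{W(x,y),\sigma\},\qquad\sigma(x)=\sup\{\sigma:F_x(\sigma)\le r(x)\}\in[1,\infty].$$
Then $F_x(\sigma(x))\le r(x)$, with equality when $\sigma(x)$ is finite.

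An active pair has $w,W\le(6e)^p$. Call $x$ *reliable* at level $t$ if
$$\sum_{y:\ xy\text{ active}}\min\{(6e(x,y))^p,\sigma(x)\}\le r(x)/8 .$$
A reliable point has $b(x)\le r(x)/8$. Let $R_t$ be the sum of $r_t(x)$ over the unreliable points.

**Claim 4.** $\sum_tR_t\lesssim E$.

*Proof.* Fix $x$, and let $\beta(x)$ be the sum of $e^p$ over the bad pairs containing $x$. Suppose $x$ is unreliable at $t$. If $\sigma_t(x)\le4$ or $r_t(x)=1$, then $r_t(x)\le32\,b_t(x)$. These levels are covered by (5).

Otherwise, every $y\ne x$ with $u(x,y)\le t-6$ has $W(x,y)\ge4$, so
$$r_t(x)\ge F_x(4)\ge4\,(r_{t-10}(x)-1).$$
Together with $r_t(x)\ge2$, this gives $r_t(x)\ge2r_{t-10}(x)$. Since $r_t(x)$ is nondecreasing in $t$, it at least doubles from one such level to the next. Unreliability also gives $r_t(x)<8\cdot6^p\beta(x)$. So these levels contribute at most $16\cdot6^p\beta(x)$. Finally, $\sum_x\beta(x)=2E$. ∎

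**Claim 5.** If $x$ and $y$ are reliable and $xy$ is not active, then
$$\omega(x,y)\ge2^{-p}\min\{W(x,y),\sigma(x),\sigma(y)\}.$$

*Proof.* First consider any inactive pair. If $u\le t-2$, then $e\le(t-u)/2$, and hence
$$2^{-p}W\le w\le2^pW. \tag{6}$$
If $u\ge t-1$ and $w>0$, then $|t-u|\le\max\{1,e\}$, so the pair cannot be bad. In that case $u\le t$ and $w\le2^p$.

Now let $x,y$ be as in the statement. We may assume $u(x,y)\le t-2$, so that $r(x)=r(y)=r$. We have $M(x)\ge r-b(x)\ge7r/8$.

Let $z\in B_{t+5}(x)\setminus B_{t+7}(y)$. If $u(x,z)\ge t+7$, then $xz$ is active. Otherwise $u(y,z)\le t+6$ and $yz$ is active. So there are at most $b(x)+b(y)\le r/4\le M(x)/2$ such $z$. The same holds with the roles exchanged, so $x$ and $y$ agree.

Split the pairs at $x$ into the two inactive types above and the active ones. This gives
$$\sum_{z\ne x}\min\{w(x,z),\sigma(x)\}\le2^pr+2^pr+r/8\le2^{p+2}M(x).$$
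Thus $\tau(x)\ge\sigma(x)$, and likewise $\tau(y)\ge\sigma(y)$. The claim now follows from (6). ∎

### A.4 Nesting the partitions

The labeling $f_t$ may separate a pair whose uncapped price is very large. The next claim shows that we can afford to relabel its endpoints instead.

**Claim 6.** There are labelings $g_t$, using only labels of $f_t$, such that
$$\sum_t\big|P_t[f_t]\,\triangle\,P_t[g_t]\big|+\sum_t\ \sum_{\substack{xy\text{ inactive at }t\\g_t(x)\ne g_t(y)}}W_t(x,y)\lesssim E .$$
Moreover, $g_t$ is constant for all large $t$.

*Proof.* Fix $t$. Since $u$ is an ultrametric, $W(x,z)\ge\min\{W(x,y),W(y,z)\}$. So for $0\le\sigma\le W(x,y)$ and $z\notin\{x,y\}$,
$$\min\{W(x,z),\sigma\}=\min\{W(y,z),\sigma\}. \tag{7}$$
In particular $F_x=F_y$ on $[0,W(x,y)]$.

Call $xy$ *heavy* if $W(x,y)>\sigma(x)$. A heavy pair has $r(x)=r(y)$, and hence $\sigma(x)=\sigma(y)$. It follows that being equal or heavy is an equivalence relation. We call its classes *atoms*. It also follows that
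$$\omega^*(x,y)=\min\{W(x,y),\sigma(x)\}$$
is symmetric. Its row sum at $x$ is at most $r(x)$, with equality if the atom of $x$ has more than one point.

Let $\lambda(x)$ be the total $\omega^*$-weight of the inactive pairs at $x$ that $f_t$ separates. Claim 5 covers the pairs with two reliable endpoints, and the row sums cover the rest. So
$$\sum_x\lambda(x)\le2^{p+1}\operatorname{cost}_t(f_t)+2R_t. \tag{8}$$

In each atom choose a reliable point minimizing $\lambda$, or any point if none is reliable. Let $g_t$ give the whole atom the label of the chosen point.

Suppose that a reliable point $x$ changes its label, and let $y$ be the chosen point of its atom. Then $f_t$ separates $xy$. For every other $z$ it separates $xz$ or $yz$, and these two pairs have equal $\omega^*$-weight by (7). So the separated weight at $x$ plus the separated weight at $y$ is at least $r(x)$. Active pairs account for at most $r(x)/4$ of this. Since $\lambda(y)\le\lambda(x)$, we get $\lambda(x)\ge3r(x)/8$.

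Let $Y$ be the set of points that change their label. We have shown that
$$\sum_{x\in Y}r(x)\le R_t+3\sum_x\lambda(x). \tag{9}$$

A pair in $P_t[f_t]\triangle P_t[g_t]$ meets $Y$ and has $u\le t+4$. So there are at most $\sum_{x\in Y}r(x)$ such pairs.

A pair separated by $g_t$ is not heavy, so it has $W=\omega^*$. Such pairs that meet $Y$ weigh at most $\sum_{x\in Y}r(x)$ in total. The other inactive ones are also separated by $f_t$, and weigh at most $\sum_x\lambda(x)$.

Summing over $t$ and using (8), (9) and Claims 2 and 4 gives the bound. For large $t$, every pair has $W>n\ge r$ and is therefore heavy, so $g_t$ is constant. ∎

*Proof of Theorem 1.* Define
$$u'(x,y)=10+\max\{t:\ xy\notin P_t[g_t]\},$$
where $t$ ranges over levels. The maximum exists, because the pair is unrelated whenever $t\le u(x,y)-5$ and related for all large $t$. Each $P_t[g_t]$ is an equivalence relation, so $u'$ is an ultrametric.

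A pair with $d'\ne u'$ lies in $\Gamma_s\triangle P_s[g_s]$ for some level $s$. By Claims 3 and 6, the number of such pairs is $\lesssim E$.

Fix a pair and let $t=u'-10$, so that $t\ge u-14$.

If $t\le u+1$, then $|d'-u'|\le e+25$. The bad pairs of this kind contribute $\lesssim E$ to (4). Each other pair contributes at most $26^p$, and only if $d'\ne u'$.

If $t\ge u+2$, then $g_t$ must separate the pair, and
$$|d'-u'|\le e+24+(t-u)\le e+13(t-u).$$
If the pair is active at $t$, this is at most $66e$, and such pairs contribute $\lesssim E$. If it is inactive, then $e\le(t-u)/2$ and $|d'-u'|^p\le14^pW_t$. These pairs contribute $\lesssim E$ by Claim 6.

This proves (4). ∎

## Appendix B: The linkage method

Let $G_t$ be the graph of pairs with $H\le t$, and regard each point as adjacent to itself. The *core* of a cluster $A$ created at height $t$ is the set of its points that are adjacent in $G_t$ to more than half of $A$. The remaining points form its *fringe*. A singleton is its own core. Two points of a core have a common neighbor, so they are within distance two in $G_t$.

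**Claim 7.** The clusters of Algorithm 2 have the following properties.

(a) The fringe of a cluster $A$ has at most $|A|/10$ points.

(b) If $S$ and $S'$ merge into $A$ at height $t$, any two points of $\operatorname{core}(S)\cup\operatorname{core}(S')$ are within distance five in $G_t$. Each of them is within distance six of every point of $\operatorname{core}(A)$.

(c) Let $S,S'$ be disjoint clusters created by height $t$, and let $X,Y\subseteq S\times S'$. Suppose that every pair in $X$ has an endpoint in the fringe of its cluster. Suppose also that replacing either endpoint of a pair in $X$ by a point of the same cluster within distance six in $G_t$ always gives a pair in $Y$. Then $|X|\le\frac29|Y|$.

*Proof.* We first derive (c) from (a) and (b) for the clusters contained in $S$ or $S'$. Fix $z\in S'$, and consider the fringe points $v$ of $S$ with $(v,z)\in X$.

For each such $v$, take the largest cluster inside $S$ whose core contains $v$, and let $A_v\subseteq S$ be its parent. Then $v$ is in the fringe of every cluster between $A_v$ and $S$. By (b), $\operatorname{core}(A_v)\times\{z\}\subseteq Y$.

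The maximal clusters among the $A_v$ are disjoint, and their fringes contain all the points $v$. By (a), each of these fringes is at most one ninth the size of its core. So the number of points $v$ is at most $\frac19|\{v':(v',z)\in Y\}|$. Summing over $z$ and repeating with $S,S'$ exchanged gives (c).

We now prove (a) and (b) by induction over the merges. Suppose $S,S'$ merge into $A$ at height $t$. The product of their cores covers at least a $0.81$ fraction of $S\times S'$, so it contains an edge of $G_t$. This gives distance five. The two cores cover at least nine tenths of $A$, so every point of $\operatorname{core}(A)$ is adjacent to one of their points. This proves (b).

Within $S\times S'$, let $X=\{L>t\}$ and $Y=\{H>t\}$. By (b) and the definition of $L$, these sets satisfy the hypotheses of (c). The merge rule then gives
$$|Y|\le\tfrac1{40}|S||S'|+\tfrac29|Y|,$$
so $|Y|\le|S||S'|/20$. The same bound held at every earlier merge inside $A$. Hence at most $|A|^2/20$ ordered pairs of $A$ are nonadjacent in $G_t$. Each fringe point has at least $|A|/2$ non-neighbors in $A$, which proves (a). ∎

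**Claim 8.** Let $h=|U-H|$. For all $\lambda,\mu\ge0$,
$$\#\{h>\lambda+\mu\}\le\tfrac{39}{40}\,\#\{h>\lambda\}+2\,\#\{\Delta>\mu\}.$$

*Proof.* Every pair lies in exactly one rectangle $S\times S'$ formed by a merge. It suffices to count within one rectangle. Let $T$ be its merge height.

*Pairs merged too early.* Apply Claim 7(c) at height $T$, with $X=\{L>T+\lambda\}$ and $Y=\{H>T+\lambda\}$. This gives
$$\#\{H>T+\lambda+\mu\}\le\tfrac29\,\#\{H>T+\lambda\}+\#\{\Delta>\mu\}. \tag{10}$$

*Pairs merged too late.* Let $t<T$ be real. The clusters present after all merges at heights up to $t$ divide $S\times S'$ into rectangles $A\times A'$. None of these satisfies the merge rule at $t$, since the rule can only become harder to satisfy between consecutive values of $H$.

In one such rectangle, let $X=\{H\le t\}$ and $Y=\{L\le t\}\supseteq X$. If $X$ has no pair of two core points, then $|X|\le\frac29|Y|$ by Claim 7(c). Otherwise $Y$ contains the product of the cores, so $|Y|\ge0.81|A||A'|$. Failure of the merge rule then means
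$$|X|<\tfrac12|A||A'|\qquad\text{or}\qquad|Y\setminus X|>\tfrac1{40}|A||A'| .$$
In every case $|X|\le\frac{39}{40}|Y|$. Summing over the rectangles,
$$\#\{H\le t\}\le\tfrac{39}{40}\,\#\{H\le t+\mu\}+\#\{\Delta>\mu\}.$$
Let $t$ increase to $T-\lambda-\mu$ from below, and add (10). ∎

*Proof of Theorem 2.* For real $s>0$, write $v^*(s)=v^*_{\lceil s\rceil}$. For $\lambda\ge0$, we have $v^*(s)\le\lambda$ if and only if $\#\{|v|>\lambda\}<s$.

Apply Claim 8 with $\lambda=h^*(1.01s)$ and $\mu=\Delta^*(s/200)$. Since $\frac{39}{40}\cdot1.01+\frac2{200}<1$, we obtain
$$h^*(s)\le h^*(1.01s)+\Delta^*(s/200).$$
As $h^*(s)=0$ for $s>m$, iterating gives
$$h^*_i\le\sum_{j\ge0}\Delta^*(1.01^j\,i/200),\qquad i\in[m].$$

Regard the $j$th term as a vector indexed by $i$. It is dominated by the vector $(\Delta^*(i/200))_i$, which repeats each entry of $\Delta$ at most $200$ times. So its norm is at most $200N(\Delta)$.

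Since $1.01^{70}\ge2$, we have $1.01^j/200\ge2^{\gamma l}$ whenever $j\ge560+70\gamma l$ and $l\ge0$ is an integer. For such $j$, applying Definition 3 a total of $l$ times bounds the norm by $2^{-l}N(\Delta)$. Therefore
$$N(h)\le(560\cdot200+140\gamma)\,N(\Delta).\qquad∎$$

## Appendix C: Approximation guarantees

Let $\eta$ be the least maximum error of an ultrametric. It is computable in polynomial time [12]. For ultrametric fitting we may assume $\eta>0$, since otherwise $D$ is itself optimal.

*Proof of Theorem 3.* Normalize $N$ so that the coordinate vectors have norm one. The optimum then satisfies $\mathrm{OPT}\ge\eta$.

We use the relaxation of [2]. For each pair, choose a probability distribution $\pi_{xy}$ on the set of values of $D$. Writing $s_t(x,y)=\pi_{xy}\big((t,\infty)\big)$, require
$$s_t(x,z)\le s_t(x,y)+s_t(y,z)\qquad\text{for all }t\text{ and all distinct }x,y,z.$$
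These are polynomially many linear constraints. Minimize the convex function $N(\varepsilon)$, where $\varepsilon(x,y)=\mathbb E_{a\sim\pi_{xy}}|a-D(x,y)|$.

Rounding an optimal ultrametric to the nearest value of $D$, with ties broken downward, is a monotone operation. It preserves ultrametricity and at most doubles each error. So the relaxation has value at most $2\,\mathrm{OPT}$. Solving it to additive accuracy $\eta$ by the ellipsoid method [14] gives $N(\varepsilon)\le3\,\mathrm{OPT}$.

Set $H=D+9\varepsilon$. By Markov's inequality, $s_t\le1/9$ on every pair with $H\le t$. For $t=L(x,y)$, the constraints therefore give $s_t(x,y)\le7/9$. Hence $\varepsilon(x,y)\ge\frac29\big(D(x,y)-L(x,y)\big)$, and so $\Delta\le14\varepsilon$.

Run Algorithm 2 on $H$. By Theorem 2,
$$N(U-D)\le N(U-H)+9N(\varepsilon)=O(\gamma(N))\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 4.* Write $\|\cdot\|$ for $\|\cdot\|_{k,p}$.

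*Ultrametrics.* For each $\delta=2^{-j}\eta$ with $0\le j\le\lceil\log_2m\rceil$, run Algorithm 1 and apply the $\ell_p$ algorithm to $D'$. Return the best of the resulting ultrametrics.

Let $U^*$ be optimal, with error $\mathrm{OPT}$. Since $\eta\le\mathrm{OPT}\le k^{1/p}\eta$, one of the tolerances satisfies $\mathrm{OPT}\le k^{1/p}\delta\le2\,\mathrm{OPT}$. For this tolerance, Theorem 1 and (2) show that the output $U$ has $\|U-D'\|_p\le C\alpha\,\mathrm{OPT}$. Thus
$$\|U-D\|\le30\,\delta k^{1/p}+\|U-D'\|_p\le(60+C\alpha)\,\mathrm{OPT}.$$
Write $\beta=60+C\alpha$.

*Tree metrics.* We adapt the reduction of [1]. Distances from a point to itself are now zero. For each $a\in V$, define
$$D^a(x,y)=D(x,y)-D(a,x)-D(a,y),$$
and compute a $\beta$-approximate ultrametric $U$ for $D^a$. Put
$$G(x,y)=\big(\min\{-U(x,y)/2,\ D(a,x),\ D(a,y)\}\big)_+,$$
$$T(x,y)=D(a,x)+D(a,y)-2G(x,y).$$

We have $G(x,z)\ge\min\{G(x,y),G(y,z)\}$. So we may take a path of length $D(a,x)$ from a common root for each $x$, and glue the paths of $x$ and $y$ along their initial segments of length $G(x,y)$. The resulting tree realizes $T$. We return the best $T$ over all $a$.

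Let $T^*$ be any tree metric. Put $e=|D-T^*|$ and $s(x,y)=e(a,x)+e(a,y)$. Define $U^a$ from $T^*$ as $D^a$ was defined from $D$. Then $G^*=-U^a/2$ is the depth of the lowest common ancestor when the tree of $T^*$ is rooted at $a$. So $U^a$ is an ultrametric, and $|D^a-U^a|\le e+s$. This gives
$$\|U-U^a\|\le(\beta+1)\|e+s\| .$$
Since $0\le G^*(x,y)\le\min\{T^*(a,x),T^*(a,y)\}$, we also have $|G-G^*|\le|U-U^a|/2+s$. Hence
$$|T-D|\le|U-U^a|+e+3s .$$

It remains to choose $a$ so that $\|s\|$ is small. Let $\delta=k^{-1/p}\|e\|$ and $\bar e=(e-\delta)_+$. By (2), $\|\bar e\|_p\le\|e\|$. Some $a$ has $\sum_x\bar e(a,x)^p\le\frac2n\|\bar e\|_p^p$. For this $a$,
$$\sum_{\{x,y\}}\big(\bar e(a,x)+\bar e(a,y)\big)^p\le2^p\|\bar e\|_p^p .$$
Applying (1) with tolerance $2\delta$ gives $\|s\|\le4\|e\|$. Therefore $\|T-D\|\le(5\beta+18)\|e\|$. ∎

*Proof of Claim 1.* Let $V=\{x,y\}\cup Z$ and $h=\lceil\sqrt n\rceil$. Set $D=1$ on $xy$ and on all pairs inside $Z$. For $z\in Z$, set $D(x,z)=h$ and $D(y,z)=h+1$.

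Raising $D(x,y)$ to $h+1$ gives an ultrametric of total error $h$. Lowering every $D(y,z)$ to $h$ gives one of maximum error $1$.

Now let $U$ be any ultrametric. If $U(x,y)\ge1+h/2$, its maximum error is at least $h/2$. Otherwise, for each $z\in Z$, the values $U(x,z)$ and $U(y,z)$ are either equal or both less than $1+h/2$. In both cases the errors on $xz$ and $yz$ sum to at least $1$, so the total error is at least $n-2$. One of the two ratios is therefore at least $\min\{h/2,(n-2)/h\}=\Omega(\sqrt n)$. ∎
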